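# Main Effect Factor Models without Centered Loadings: Identification by Zeros and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main effect factor models separate the main effects from the common component by centering the factor loadings. This convention decides which main effects are zero: an ordinary matrix factor model, once centered, typically has dense main effects. We show that nonnegative main effects are identified by their own zeros, with no centering and no condition on factor strength. The zeros may be a vanishing fraction of the entries, their locations are unknown, and all other values are arbitrary. If each of the $p\times T$ row effects vanishes with probability at least $\pi$, identification has a sharp threshold at $\pi\min(p,T)=2\log\max(p,T)$. An estimator built from convex programs works within a constant factor of this threshold, and down to the threshold itself for symmetric designs. With polynomially many zeros per unit and per period, it attains the optimal entrywise rate and recovers every sparse block. In particular, an incoherent $n\times n$ matrix of bounded rank can be recovered after all but $O(n\log n)$ random, unmarked entries have been increased by arbitrary amounts.

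## 1 Introduction

Factor models for matrix-valued time series (Wang, Liu and Chen, 2019) summarize a large array by a few common forces. Applications often ask a further question: which units depart from those forces, and when? The main effect factor model (MEFM) of Lam and Cen (2024) addresses it by writing each $X_t\in\mathbb R^{p\times q}$, $t\in[T]$, as
$$
X_t=\mu_t\mathbf 1_p\mathbf 1_q^\top+\alpha_t^*\mathbf 1_q^\top+\mathbf 1_p\beta_t^{*\top}+A_rF_tA_c^\top+E_t. \tag{1.1}
$$
Here $\mu_t$ is the grand mean, $\alpha_t^*$ and $\beta_t^*$ are the row and column main effects, $A_r$ and $A_c$ are loadings, $F_t$ is the factor matrix and $E_t$ is noise.

**Related literature and motivation.** Cen, Liu and Lam (2025), henceforth CLL, characterize the normalizations that identify the main effects in (1.1). Choosing $\min\{\alpha_t^*\}=0$, they recover the periods in which each main effect vanishes. Their theory assumes
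$$
A_r^\top\mathbf 1_p=0,\qquad A_c^\top\mathbf 1_q=0, \tag{1.2}
$$
as does the multilevel extension of Liu, Lam and Cen (2026).

Any model can be rewritten to satisfy (1.2), but the rewriting destroys sparsity. Take $X_t=f_t\,ab^\top$, which has no main effects, and let $b$ have mean $\bar b\ne0$. Under (1.2) and the minimum normalization, its row effects become $\bar bf_ta_i-\min_j\bar bf_ta_j$. If the $a_i$ are distinct and $f_t\neq0$, all but one of these are positive. A market factor is thus enough to erase the pattern one hopes to find. This raises the question of whether the zeros themselves can identify the model.

Without (1.2), the problem is to split a matrix into a low-rank part and a nonnegative part. Robust principal component analysis allows errors of arbitrary sign on a small fraction of the entries (Candès, Li, Ma and Wright, 2011). It allows errors on most entries if their signs are independent and symmetric (Ganesh et al., 2010). Under that assumption, Chen et al. (2013, Theorem 2) need a clean fraction of order $n^{-1/2}$, up to logarithms. Bai and Feng (2019) obtain Frobenius consistency for independent errors with median zero. None of these results covers main effects that share one sign and occupy most cells.

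If the zeros were marked, the problem would be matrix completion, for which $O(n\log n)$ entries suffice at bounded rank and coherence; see Yan et al. (2026) for the optimal dependence on rank. One-sided contamination of most of a sample is understood for a single location parameter (Carpentier et al., 2021).

**Contributions and organization.** We show that unmarked zeros suffice in the same order of number as marked ones.

- Theorem 1 gives a deterministic identification condition that replaces (1.2).
- Theorem 2 gives an entrywise error bound for an estimator built from convex programs. It does not involve the factor strengths or the nonzero main effects.
- Theorem 3 locates the identification threshold, including its constant.
- Theorem 4 and Corollary 1 recover the uniform rate and block consistency of CLL without (1.2).

Several ingredients have precedents. Weights spectrally close to the all-ones matrix are used in matrix completion by Heiman, Schechtman and Shraibman (2014), Bhojanapalli and Jain (2014) and Cheng and Ge (2018), and Lemma A.1 adapts their Hadamard-product argument. Kelner et al. (2023) alternate a global fit with repairs of rows and columns. Fitting under one-sided constraints goes back to Aigner and Chu (1968). Our balancing weights resemble synthetic controls (Abadie, Diamond and Hainmueller, 2010), and our semidefinite variable resembles that of Cheng, Diakonikolas and Ge (2019). The main new step is Lemma A.3, which repairs all rows at once without knowing a single zero.

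Section 2 treats identification and defines the estimator. Section 3 gives the assumptions and theoretical results, Section 4 treats sparsity recovery, and Section 5 concludes. All proofs are in the Appendix.

**Notations.** For vectors or matrices with $m$ entries we use averaged quantities:
$$
\langle x,y\rangle=\frac1m\sum_jx_jy_j,\qquad \bar x=\frac1m\sum_jx_j,\qquad |x|_s=\Big(\frac1m\sum_j|x_j|^s\Big)^{1/s}.
$$
The largest absolute entry is $|x|_\infty$, and $\|\cdot\|$ is the usual Euclidean or spectral norm. Inequalities, $|x|$, $x_+$, $\vee$, $\wedge$, the product $\circ$ and addition of scalars act entrywise. We write $\ddot x$ for a centered vector and $\ddot A$ for a matrix centered in both rows and columns. $J$ is the all-ones matrix.

For $A\in\mathbb R^{p\times T}$, $A_i$ is a row, $A_{\cdot t}$ is a column, and $A[x]=T^{-1}Ax$. The spectral and nuclear norms divided by $\sqrt{pT}$ are $\|A\|_{\rm op}$ and $\|A\|_{\rm tr}$. We use freely
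$$
|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_{\rm tr},\quad \|A\|_{\rm tr}\le\sqrt{\operatorname{rank}A}\,|A|_2,\quad |A[x]|_2\le\|A\|_{\rm op}|x|_2,\quad \|A\|_{\rm op}\le|A|_2.
$$
Finally, $\mathcal E(\tau,\theta)=\{x'+x'':|x'|_\infty\le\tau,\ |x''|_2\le\theta\}$.

## 2 Model and Estimation

### 2.1 Identification without centered loadings

We treat the row effects; the column effects follow by transposing $X_t$. Define $p\times T$ matrices by $Y_{\cdot t}=q^{-1}X_t\mathbf 1_q$, $S_{\cdot t}=\alpha_t^*$ and $N_{\cdot t}=q^{-1}E_t\mathbf 1_q$. Then
$$
Y=L+S+N,\qquad L_{\cdot t}=(\mu_t+\bar\beta_t^*)\mathbf 1_p+q^{-1}A_rF_tA_c^\top\mathbf 1_q. \tag{2.1}
$$
Under (1.2) the last term vanishes, and only a constant shift of $\alpha_t^*$ has to be ruled out. We must rule out every shift in an unknown factor space.

Fix $\kappa\ge2$, put $H=(4\kappa)^7$, and fix $0<\lambda\le H^{-4}$. An *anchor* is one of two shift-varying functions in the sense of CLL. The *mean anchor* is $g(v)=\bar v$. The *quantile anchor* $g(v)$ is the smallest $a$ such that at least a fraction $1/2+1/\kappa$ of the entries of $v$ are at most $a$.

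**(IC1) (Diffuse factor structure).** *There are subspaces $\mathcal U\ni\mathbf 1_p$ and $\mathcal V\ni\mathbf 1_T$, containing the columns and the rows of $\ddot L$ respectively, such that $|v|_\infty\le\sqrt\kappa\,|v|_2$ for all $v\in\mathcal U\cup\mathcal V$.*

**(IC2) (Anchoring by zeros).** *We have $S\ge0$, and there is $W\ge0$ with $W\circ S=0$ such that (i) $\|W-J\|_{\rm op}\le\lambda$, and (ii) for all $i$, $t$, $v\in\mathcal V$ and $u\in\mathcal U$,*
$$
g(v)+|v|_1/\kappa\le\kappa\langle W_i,v_+\rangle,\qquad g(u)+|u|_1/\kappa\le\kappa\langle W_{\cdot t},u_+\rangle .
$$

None of $\mathcal U$, $\mathcal V$, $W$ is known. Since (IC1) concerns only $\ddot L$, it leaves $\mu_t$ and $\beta_t^*$ unrestricted. Part (i) of (IC2) says that some of the zeros are spread evenly. By part (ii), moving a nonzero shift with $g(v)\ge0$ from the main effects into the factor structure would make some main effect negative. Taking $u=\mathbf 1_p$ shows that $\min\{\alpha_t^*\}=0$.

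**Theorem 1 (Identification).** *Suppose $L+S+N=\tilde L+\tilde S+\tilde N$, where $|N|_\infty,|\tilde N|_\infty\le\epsilon$ and both decompositions satisfy (IC1)–(IC2) with the same $\kappa$, $\lambda$ and anchor. Their subspaces and weights may differ. Then $|L-\tilde L|_2\le H^2\epsilon$. In particular, $L+S$ determines $S$.*

Once both main effects are identified, so is $\mu_tJ+A_rF_tA_c^\top$. If neither loading space contains the constant vector, $\mu_t$ is the only scalar whose subtraction lowers the rank of this matrix. The grand mean and common component are then identified too.

### 2.2 Parameter estimation

The inputs are $Y$, $\kappa$, $\lambda$ and a noise level $\epsilon>0$. Put $\Lambda=16\kappa^2\lambda$. A *state* $(M,\tau,\theta)$ consists of an estimate of $L$ and two error levels. It is *valid* if $M-L\in\mathcal E(\tau,\theta)$.

**Estimation of weighted averages.** Given a state and $z\in\mathbb R^T$ with $|z-1|_\infty\le1/\kappa$, we estimate $L[z]$. Let $\Delta_z=\{w\ge0:\bar w=\bar z\}$ and $\delta=9\kappa\tau+2\epsilon$, and define
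$$
f_i(w)=\langle w,Y_i\rangle+\psi(M[w-z]),\qquad \psi(y)=\kappa|\ddot y|_1-\bar y .
$$
If $M=L$ and $N=0$, every $w\in\Delta_z$ gives an upper bound $f_i(w)$ on $\langle z,L_i\rangle$, and suitable weights on the zeros attain it. In general, minimizing $f_i$ would exploit the few periods where $M$ is badly wrong. Two programs guard against this.

For a matrix $G$ write $f(G)=(f_i(G_i))_{i\le p}$. First compute
$$
\hat G\in\arg\min\Big\{\big|(f(G)-M[z]-2\delta)_+\big|_2:\ G_i\in\Delta_z,\ \|G-\mathbf 1z^\top\|_{\rm op}\le\Lambda\Big\} \tag{2.2}
$$
and set $u=\{f(\hat G)\vee(M[z]+2\delta)\}-4\delta$. For a $T\times T$ matrix $\Gamma\succeq0$, let
$$
\|x\|_\Gamma^2=T^{-1}x^\top\Gamma x,\qquad h_i(\Gamma)=\min_{w\in\Delta_z}\{f_i(w)+\|w-z\|_\Gamma\}.
$$
Then compute
$$
\hat\Gamma\in\arg\min_{\Gamma\succeq0}\Phi(\Gamma),\qquad \Phi(\Gamma)=\big|(u-h(\Gamma))_+\big|_2^2+\Lambda\operatorname{tr}\Gamma. \tag{2.3}
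$$
The estimate of $L[z]$ is $\hat m(z)=u\wedge h(\hat\Gamma)$. For $x$ with $\bar x=0$ and $|x|_\infty\le\kappa$, we estimate $\ddot L[x]$ by $\hat\ell(x)$, the centered version of
$$
\tfrac12\kappa^2\{\hat m(\mathbf 1+x/\kappa^2)-\hat m(\mathbf 1-x/\kappa^2)\}.
$$

**Reconstruction.** Given a state and a *pilot* matrix $Z$, choose for each $t$
$$
x_t\in\arg\min\big\{|\ddot Z_{\cdot t}-\ddot Z[x]|_1:\ \bar x=0,\ |x|_\infty\le\kappa\big\}, \tag{2.4}
$$
and let $Z^{(1)}$ have columns $\hat\ell(x_t)$. Repeat this with rows and columns interchanged, keeping the same state and using $Z^{(1)}$ in place of $\ddot Z$. Call the result $Z^{(2)}$.

Let $\hat r\in\mathbb R^p$ be $\hat m(\mathbf 1_T)$ after centering. Let $\hat c\in\mathbb R^T$ be $\hat m(\mathbf 1_p)$ computed for the transposed problem. The *reconstruction* is
$$
M^+=Z^{(2)}+\hat r\mathbf 1_T^\top+\mathbf 1_p\hat c^\top .
$$

**Pilot estimation.** Given a state $(M,0,\theta)$, let $M_\kappa$ be a best Frobenius approximation of $M$ with rank at most $\kappa+1$. Take
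$$
Z\in\arg\max\big\{\bar Z:\ Z\le Y+\epsilon,\ \|Z-M_\kappa\|_{\rm tr}\le4\sqrt\kappa\,\theta\big\}, \tag{2.5}
$$
or $Z=M$ if this is infeasible.

**The estimator.** Let $k=\lceil2\log(pT)/\log(1/\lambda)\rceil$.

1. Start with $M=0$ and $\theta=H^2(|Y|_\infty\vee\epsilon)$.
2. While $\theta>H^2\epsilon$, replace $M$ by the reconstruction with state $(M,0,\theta)$ and pilot (2.5), and halve $\theta$.
3. For $j=0,\dots,k-1$, replace $M$ by the reconstruction with state $(M,H^{2+j}\epsilon,\lambda^{j/4}H^2\epsilon)$ and pilot $M$.
4. Return $\hat L=M$ and $\hat\alpha_{t,i}=Y_{it}-\hat L_{it}$.

## 3 Assumptions and Theoretical Results

### 3.1 Assumptions

We condition on the loadings and factors. In this subsection, $\mathcal U$ is the span of $\mathbf 1_p$ and the columns of $A_r$, and $\mathcal V$ is the span of $\mathbf 1_T$ and the time series of the entries of $F_t$. Limits are taken as $p\wedge T\to\infty$.

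**(L1) (Leverage).** *$|v|_\infty\le\sqrt{\kappa_0}\,|v|_2$ for all $v\in\mathcal U\cup\mathcal V$.*

**(L2) (No atoms).** *For each $\zeta>0$ there is $c>0$ such that, for large $p$ and $T$, every nonzero $v\in\mathcal U\cup\mathcal V$ has $|v_j|\le c|v|_\infty$ for at most a fraction $\zeta$ of its entries.*

**(L3) (Symmetry).** *Uniformly over $v\in\mathcal U\cup\mathcal V$, at least a fraction $1/2-o(1)$ of the entries satisfy $v_j\ge\bar v$.*

**(Z1) (Zeros).** *All $\alpha^*_{t,i}$ are nonnegative. They vanish on a random set $\Omega$ that contains each cell $(i,t)$ independently with probability $\pi$.*

**(E1) (Noise).** *Each $N_{it}$ has mean zero and is sub-Gaussian with variance proxy $\sigma^2/q$.*

Assumption (L1) is the usual incoherence condition. It does not depend on scale, so the factors may be arbitrarily weak or strong. Some condition of this kind is needed, since a factor acting on one cell is a main effect.

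If the loading rows and factors are stationary, ergodic and bounded, with densities, then (L1) holds with $\kappa_0=O(1)$, and so does (L2). If these densities are centrally symmetric, (L3) holds too. We use (L2) and (L3) only for the exact threshold constant.

Assumption (Z1) allows further zeros anywhere, and the nonzero values may depend on $\Omega$, the factors and the noise. By a standard coupling, it holds whenever each cell is zero with conditional probability at least $\pi$ given the preceding cells. This covers the Markov design of CLL, with $\pi$ the smallest transition probability into the zero state.

Assumption (E1) allows any dependence across $i$ and $t$. CLL derive it from their noise assumptions in the proof of their Lemma B.2.

### 3.2 Theoretical results

The first result is deterministic.

**Theorem 2 (Entrywise error).** *Let (IC1)–(IC2) hold with the mean anchor, and let $|N|_\infty\le\epsilon$. Then*
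$$
|\hat L-L|_\infty\ \vee\ \max_{i,t}|\hat\alpha_{t,i}-\alpha^*_{t,i}|\ \le\ \eta:=3H^{2+k}\epsilon .
$$

Without noise, any $\epsilon>0$ is admissible, so $L$ and $S$ are computed to any accuracy. We next determine how many zeros are needed. Write
$$
n=p\vee T,\qquad d=\pi(p\wedge T).
$$
Below, $C_0$ is the absolute constant of Lemma A.5.

**Theorem 3 (Sharp threshold).** *Fix $\gamma>0$.*

*(i) Let (L1) hold with $\kappa_0$ fixed, let (L2) and (Z1) hold, and let $d\ge(2+\gamma)\log n$. There is a constant $\kappa$ such that, with probability tending to one, (IC1)–(IC2) hold with the quantile anchor and $\lambda=C_0d^{-1/2}$. Hence $S$ is identified from $L+S$. Under (L3) they also hold with the mean anchor, so Theorem 2 applies.*

*(ii) Let $d\le(2-\gamma)\log n$ and $\log n=o(p\wedge T)$. There is a noiseless one-factor model, with a random design independent of $\Omega$, that satisfies (Z1) and almost surely satisfies (L1)–(L3) with $\kappa_0=O(1)$. Its zero set is exactly $\Omega$, and every estimator $\check S$ based on $X_1,\dots,X_T$ has $\mathbb P(|\check S-S|_\infty\ge1/4)\to1$.*

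Already at $d=(1+\gamma)\log n$, every unit and every period has a zero with probability tending to one. The threshold is twice this level. The reason is that a unit whose zeros all fall in periods with a positive factor can be confused with a unit whose zeros all fall in periods with a negative factor.

**Theorem 4 (Rates).** *Let (L1), (Z1) and (E1) hold, with $\kappa_0$ allowed to grow. Use $\kappa=512\kappa_0^2$, $\lambda=C_0d^{-1/2}$ and $\epsilon=2\sigma\sqrt{\log(pT)/q}$. There is an absolute constant $C$ such that, if $d\ge C\kappa_0\log n+(2\kappa_0)^C$, then with probability tending to one*
$$
\max_{i,t}|\hat\alpha_{t,i}-\alpha^*_{t,i}|\le\eta\le(2\kappa_0)^{C\log n/\log d}\ \sigma\sqrt{\frac{\log(pT)}q}.
$$
*In particular, if $\kappa_0=O(1)$ and $d\ge n^{c}$ for some fixed $c>0$, then $\eta=O(\sigma\sqrt{\log(pT)/q})$.*

The last rate cannot be improved even when $L$ is known. Take $\pi\le1/2$, independent Gaussian noise, and one nonzero effect at a random cell outside $\Omega$. By Fano's inequality, that cell cannot be located if the effect is a small multiple of this rate. So in this regime, neither the unknown factor structure nor the rarity of the zeros changes the rate. For Gaussian designs $\kappa_0=O_P(\log n)$, and the bound gains a power of $\log n$.

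## 4 Sparsity Recovery

### 4.1 Theoretical guarantee

The sparse block of unit $i$ is $\mathcal S_i=\{t:\alpha^*_{t,i}=0\}$. We estimate it by $\hat{\mathcal S}_i=\{t:\hat\alpha_{t,i}\le\eta\}$.

**Corollary 1 (Block consistency).** *In the setting of Theorem 4, suppose every nonzero $\alpha^*_{t,i}$ exceeds $2\eta$. Then $\mathbb P(\hat{\mathcal S}_i=\mathcal S_i\text{ for all }i)\to1$.*

For bounded $\kappa_0$ and $\sigma$, and $d\ge n^c$, it suffices that the squared nonzero effects dominate $\log(pT)/q$. This is the signal strength that CLL require under (1.2).

### 4.2 Computation

Programs (2.2), (2.4) and (2.5) are convex, as is the program defining $h_i$. Each $h_i$ is a minimum of concave functions of $\Gamma$, so (2.3) is convex as well. One reconstruction solves $O(p+T)$ instances of (2.2)–(2.4), each in $O(n^2)$ variables. The estimator makes $O\{\log(2+|Y|_\infty/\epsilon)+\log n\}$ reconstructions.

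The number of factors is not an input. The values $\kappa$, $\lambda$ and $\epsilon$ need only be upper bounds, subject to $\lambda\le H^{-4}$. We state all results for exact optimizers.

## 5 Concluding Remarks

Nonnegativity and a few well-spread zeros separate the main effects from a factor structure of any strength. The zero pattern then describes the data and no longer depends on a convention for the loadings.

Three limitations remain. First, our assumptions and those of CLL are not nested: we need diffuse designs and some zeros for every unit. Second, without (L3) our estimator is only shown to work within a constant factor of the identification threshold. Third, the constants and the dependence on $\kappa$ are large and unoptimized, and we report no numerical experiments.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105.

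Aigner, D. and Chu, S. (1968). On estimating the industry production function. *Amer. Econ. Rev.* 58.

Bai, J. and Feng, J. (2019). Robust principal component analysis with non-sparse errors. arXiv:1902.08735.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Bhojanapalli, S. and Jain, P. (2014). Universal matrix completion. *ICML*.

Candès, E., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Cen, Z., Liu, K. and Lam, C. (2025). Main effect factor models in high-dimensional matrix time series: identification and sparsity. arXiv:2508.12510.

Chen, Y., Jalali, A., Sanghavi, S. and Caramanis, C. (2013). Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inform. Theory* 59.

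Cheng, Y., Diakonikolas, I. and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *SODA*.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Ganesh, A., Wright, J., Li, X., Candès, E. and Ma, Y. (2010). Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362.

Heiman, E., Schechtman, G. and Shraibman, A. (2014). Deterministic algorithms for matrix completion. *Random Structures Algorithms* 45.

Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.

Lam, C. and Cen, Z. (2024). Matrix-valued factor model with time-varying main effects. arXiv:2406.00128.

Liu, K., Lam, C. and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

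Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X. and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## Appendix: Technical Proofs

We use the following consequences of (IC1), and their transposes, without further comment.

- The orthogonal projector $P$ onto any subspace of $\mathcal U$ has $P_{ii}\le\kappa/p$, and so $|P_{ij}|\le\kappa/p$.
- Hence $\dim\mathcal U\le\kappa$, and $|v|_\infty\le\kappa|v|_1$ on $\mathcal U$.
- We can write $L=\ddot L+r\mathbf 1^\top+\mathbf 1c^\top$, with $r$ the centered row means and $c$ the column means. So $\operatorname{rank}L\le\kappa+1$, and $Lx\in\mathcal U$ whenever $\bar x=0$.

### A.1 Proof of theorems

**Proof of Theorem 1.** Let $D=\tilde L-L$. Then $D\le2\epsilon$ on the support of $W$, and $D\ge-2\epsilon$ on the support of $\tilde W$. Put
$$
a_i=|D_i|_1,\qquad b_t=|D_{\cdot t}|_1,\qquad \rho=|D|_1,\qquad s=|D|_2 .
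$$
Let $P$ and $\tilde P$ project onto $\mathcal U$ and $\tilde{\mathcal U}$. If $y\perp\tilde{\mathcal U}$, then $\tilde L^\top y$ is constant and $L^\top y\in\mathcal V$. For fixed $i$, this and the symmetric fact give
$$
v:=((I-\tilde P)D)_i\in\mathcal V,\qquad \tilde v:=-((I-P)D)_i\in\tilde{\mathcal V}.
$$
The bound on the projectors gives $|v-D_i|\le\kappa b$ and $|\tilde v+D_i|\le\kappa b$. Hence $v+\tilde v\ge-2\kappa b$.

We claim that $g(v)+g(\tilde v)\ge-\kappa^2\rho$. For the mean anchor this follows by averaging. For the quantile anchor, the sets $\{v\le g(v)\}$ and $\{\tilde v\le g(\tilde v)\}$ share at least a fraction $2/\kappa$ of the periods. One shared period has $b_t\le\kappa\rho/2$, which proves the claim.

On the support of $W_i$ we have $v_+\le\kappa(b+\epsilon)$, and the same bound holds for $\tilde v_+$ on the support of $\tilde W_i$. Adding the two instances of (IC2)(ii) gives
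$$
|v|_1\le\kappa^3e_i,\qquad e_i:=\rho+\langle W_i+\tilde W_i,b+\epsilon\rangle .
$$
By (IC2)(i), $|e|_2\le R:=3\rho+3\epsilon+2\lambda s$.

Since $a_i\le\kappa\rho+|v|_1\le2\kappa^3e_i$, we get $|a|_2\le2\kappa^3R$. By transposition, $|b|_2\le2\kappa^3R$. Also $|D_{it}|\le\kappa b_t+|v|_\infty\le\kappa b_t+\kappa^4e_i$, so
$$
s\le3\kappa^4R. \tag{A.1}
$$

Suppose $s>H^2\epsilon$. We have $\|D\|_{\rm tr}\le\sqrt{3\kappa}\,s$. Apply Lemma A.1 to $(D,W)$ if $\bar D\ge0$, and to $(-D,\tilde W)$ otherwise. This gives $\rho\le6\sqrt\kappa\,s/H$, and so $R\le23\sqrt\kappa\,s/H$. Then (A.1) gives $s\le69\kappa^{9/2}s/H<s$, a contradiction. ∎

**Proof of Theorem 2.** The decomposition $Y=0+0+Y$ satisfies (IC1)–(IC2), with the constant vectors as subspaces and weights $J$. Theorem 1 therefore gives $|L|_2\le H^2(|Y|_\infty\vee\epsilon)$, so the initial state is valid. Put $K=336\kappa^6$.

*Step 2 preserves validity.* Let $(M,0,\theta)$ be valid with $\theta>H^2\epsilon$. Then $|M_\kappa-L|_2\le2\theta$, so $\|M_\kappa-L\|_{\rm tr}\le2\sqrt{3\kappa}\,\theta$. Thus $L$ is feasible in (2.5).

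It follows that $D=Z-L$ has $\bar D\ge0$ and $\|D\|_{\rm tr}\le8\sqrt\kappa\,\theta$, and that $D\le2\epsilon$ on the support of $W$. By Lemma A.1,
$$
|Z-L|_1\le12\sqrt\kappa\,(\sqrt{\epsilon\theta}+\sqrt\lambda\,\theta)\le24\sqrt\kappa\,\theta/H .
$$
Lemma A.4 now gives $|M^+-L|_2\le27\sqrt\kappa\,K\theta/H\le\theta/2$. Hence Step 2 ends with $|M-L|_2\le H^2\epsilon$.

*Step 3 preserves validity.* Let $\tau_j=H^{2+j}\epsilon$ and $\theta_j=\lambda^{j/4}H^2\epsilon$. If $(M,\tau_j,\theta_j)$ is valid, the pilot satisfies $|M-L|_1\le\tau_j+\theta_j$. Since $\epsilon,\theta_j\le\tau_j$, Lemma A.4 gives
$$
M^+-L\in\mathcal E(5K\tau_j,K\sqrt\lambda\,\theta_j)\subset\mathcal E(\tau_{j+1},\theta_{j+1}).
$$
The inclusion uses $5K\le H\le\lambda^{-1/4}$.

Finally, $|\hat L-L|_\infty\le\tau_k+\sqrt{pT}\,\theta_k\le2H^{2+k}\epsilon$ by the choice of $k$. The error of $\hat\alpha_{t,i}$ exceeds this bound by at most $\epsilon$. ∎

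**Proof of Theorem 3.** *Part (i).* Assumption (L1) gives (IC1) for every $\kappa\ge\kappa_0$. Take $W=\mathbf 1_\Omega/\pi$. Lemma A.5(i) gives (IC2)(i), with $\lambda\to0$.

Let $I(\zeta)=1-\zeta+\zeta\log\zeta$. Choose $\zeta$ so small that
$$
(2+\gamma)(1/2-2\zeta)I(\zeta)>1,
$$
and take $c<1$ from (L2). Let $g_0$ be the quantile at level $1/2+\zeta$. Suppose $|v|_\infty=1$ and $g_0(v)\ge-c$. Then at least a fraction $1/2-\zeta$ of the entries of $v$ are at least $-c$. By (L2), at least a fraction $\varphi=1/2-2\zeta$ exceed $c$.

Lemma A.5(ii) thus applies to $g_0$, and its failure probability tends to zero. For $\kappa\ge1/\zeta$ the quantile anchor is at most $g_0$, so (IC2)(ii) follows for a large constant $\kappa$.

Under (L3), the inequality $\bar v\ge-c$ also implies, for large $p$ and $T$, that at least a fraction $1/2-\zeta$ of the entries are at least $-c$. The same argument then applies to the mean anchor.

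*Part (ii).* Suppose $p\ge T$; otherwise interchange units and periods in the construction. Let $f_t=(2t-T-1)/T$, and let $\xi_1,\dots,\xi_p$ be independent and uniform on $[-1,1]$. Take $A_r=\xi$, $F_t=f_t$ and $A_c=\mathbf 1_q$, with $\mu_t$, $\beta_t^*$ and $E_t$ zero. Then $L_{it}=\xi_if_t$ and $X_t=Y_{\cdot t}\mathbf 1_q^\top$. Assumptions (L1)–(L3) follow from the Glivenko–Cantelli theorem.

Write $\Omega_i=\{t:(i,t)\in\Omega\}$. Call unit $i$ *ambiguous* if $L_{it}>0$ for all $t\in\Omega_i$. Define $Y$ as follows.

- If $i$ is not ambiguous, set $Y_{it}=L_{it}$ on $\Omega_i$, and $Y_{it}=2$ elsewhere.
- If $i$ is ambiguous, draw an independent Bernoulli$(\pi)$ subset $\Omega_i'$ of $\{t:L_{it}<0\}$. Set $Y_{it}=|L_{it}|$ on $\Omega_i\cup\Omega_i'$, and $Y_{it}=2$ elsewhere.

Then $S=Y-L$ is nonnegative and vanishes exactly on $\Omega$.

Given $\xi_i\ne0$, unit $i$ is ambiguous with probability $(1-\pi)^{\lceil T/2\rceil}$. This does not depend on $\xi_i$, and it is at least $p^{-1+\gamma/2-o(1)}$ because $\pi\to0$. So the number $B$ of ambiguous units with $|\xi_i|\ge1/2$ tends to infinity in probability.

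For an ambiguous unit, $\Omega_i\cup\Omega_i'$ is a Bernoulli$(\pi)$ subset of $\{t:f_t\ne0\}$ under either sign of $\xi_i$. The row $Y_i$ depends only on this set and on $|\xi_i|$. Therefore, given $Y$, $|\xi|$ and the set of ambiguous units, the signs of these units are independent and uniform.

For each of the $B$ units, the two possible values of $S_i$ are at least $1/2$ apart in $|\cdot|_\infty$. Hence $\mathbb P(|\check S-S|_\infty<1/4)\le\mathbb E\,2^{-B}\to0$. ∎

**Proof of Theorem 4.** Put $c=1/(8\kappa_0)$. If $v\in\mathcal U\cup\mathcal V$ has $|v|_\infty=1$, then $|v|_1\ge8c$. If also $\bar v\ge-c$, the mean of $v_+$ is at least $2c$. So at least a fraction $c$ of the entries of $v$ are at least $c$.

Apply Lemma A.5 to the mean anchor with $\varphi=c$ and $\zeta=1/2$. For $C$ large, (IC1)–(IC2) hold with $\kappa=512\kappa_0^2$ and $\lambda=C_0d^{-1/2}\le H^{-4}$, with probability tending to one. By (E1) and a union bound, $\mathbb P(|N|_\infty>\epsilon)\le2/(pT)$. Theorem 2 therefore applies.

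Since $\log(1/\lambda)\ge\frac14\log d$ and $d\le n$, we have $2+k\le19\log n/\log d$. This gives the bound on $\eta$. ∎

### A.2 Auxiliary results and proofs

**Proof of Corollary 1.** On the event in Theorem 4, $\hat\alpha_{t,i}\le\eta$ at every zero and $\hat\alpha_{t,i}>\eta$ at every other cell. ∎

**Lemma A.1.** *Let $W\ge0$ and $\|W-J\|_{\rm op}\le\lambda\le1/4$. Suppose $\bar D\ge0$, and $D\le2\epsilon$ on the support of $W$. Then, with $\nu=\|D\|_{\rm tr}$,*
$$
|D|_1\le\sqrt{5\epsilon\nu}+\sqrt{2\lambda}\,\nu .
$$

*Proof.* Since $\bar W\le1+\lambda$ and $\langle W,D\rangle\ge\bar D-\lambda\nu$,
$$
\langle W,|D|\rangle=2\langle W,D_+\rangle-\langle W,D\rangle\le5\epsilon+\lambda\nu .
$$
The singular value decomposition gives $D_{it}=x_i^\top y_t$, where the averages of $\|x_i\|^2$ and of $\|y_t\|^2$ both equal $\nu$. Let
$$
B_{it}=\frac{(x_i^\top y_t)^2}{\|x_i\|\|y_t\|},\qquad\text{with }0/0=0 .
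$$
Then $0\le B\le|D|$. Also $B_{it}$ is the inner product of $x_i\otimes x_i/\|x_i\|$ and $y_t\otimes y_t/\|y_t\|$, whose lengths are $\|x_i\|$ and $\|y_t\|$. Hence $\|B\|_{\rm tr}\le\nu$, and
$$
\bar B\le\langle W,B\rangle+\lambda\nu\le5\epsilon+2\lambda\nu .
$$
Finally $D_{it}^2=B_{it}\|x_i\|\|y_t\|$, so the Cauchy–Schwarz inequality gives $|D|_1^2\le\nu\bar B$. ∎

Lemmas A.2–A.4 assume the hypotheses of Theorem 2. These are symmetric in rows and columns, so each lemma also holds after transposition.

**Lemma A.2.** *If $|z-1|_\infty\le1/\kappa$, there is $G^*\ge0$ such that $G^*\circ S=0$, $G_i^*-z\perp\mathcal V$ for all $i$, and $\|G^*-\mathbf 1z^\top\|_{\rm op}\le\Lambda$.*

*Proof.* Take a basis of $\mathcal V$ that is orthonormal for $\langle\cdot,\cdot\rangle$, and let $\phi_t$ collect its $t$-th entries. Then $\|\phi_t\|^2\le\kappa$. Define
$$
\Sigma_i=\frac1T\sum_tW_{it}\phi_t\phi_t^\top,\qquad s_i=\frac1T\sum_t(1-W_{it})z_t\phi_t .
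$$
Apply (IC2)(i) to each coordinate, using $1/2\le z\le3/2$. This gives
$$
\frac1p\sum_i\|\Sigma_i-I\|_F^2\le\kappa^2\lambda^2,\qquad \frac1p\sum_i\|s_i\|^2\le\tfrac94\kappa\lambda^2 .
$$
Call $i$ *regular* if $\|\Sigma_i-I\|_F\le1/2$ and $\|s_i\|\le1/(4\sqrt\kappa)$. By Markov's inequality, the other rows form a fraction $\omega\le40\kappa^2\lambda^2$.

*Regular rows.* Put $a_i=\Sigma_i^{-1}s_i$, $Q_{it}=a_i^\top\phi_t$ and $G_i^*=W_i\circ(z+Q_i)$. Since $\|a_i\|\|\phi_t\|\le1/2$, we have $G_i^*\ge0$. The definition of $a_i$ gives $G_i^*-z\perp\mathcal V$. On these rows,
$$
G^*-\mathbf 1z^\top=(W-J)\operatorname{diag}(z)+(W-J)\circ Q+Q .
$$
Schur's bound $\|A\circ Q\|\le\|A\|\max_i\|a_i\|\max_t\|\phi_t\|$ controls the second term. With the other rows set to zero, the three terms have $\|\cdot\|_{\rm op}$ at most $3\lambda/2$, $\lambda/2$ and $|Q|_2\le3\sqrt\kappa\,\lambda$.

*Other rows.* For all $v\in\mathcal V$, (IC2)(ii) gives
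$$
\langle z,v\rangle\le\bar v+|v|_1/\kappa\le\kappa\langle W_i,v_+\rangle=\max_{0\le w\le\kappa W_i}\langle w,v\rangle .
$$
By the separation theorem in $\mathcal V$, some $G_i^*$ with $0\le G_i^*\le\kappa W_i$ has the same projection onto $\mathcal V$ as $z$. The spectral norm is monotone on nonnegative matrices. These rows therefore contribute at most $\kappa(\lambda+\sqrt\omega)+\frac32\sqrt\omega$.

As $\sqrt\omega\le7\kappa\lambda$ and $\kappa\ge2$, the total is at most $16\kappa^2\lambda$. ∎

**Lemma A.3.** *For a valid state $(M,\tau,\theta)$, put $\tau'=84\kappa^4(\tau+\epsilon)$ and $\theta'=84\kappa^4\sqrt\lambda\,\theta$. For all admissible $z$ and $x$, both $\hat\ell(x)-\ddot L[x]$ and $\hat m(z)-L[z]$ lie in $\mathcal E(\tau',\theta')$. So does the latter after centering.*

*Proof.* Write $M-L=D'+D''$ with $|D'|_\infty\le\tau$ and $|D''|_2\le\theta$. Put
$$
m=L[z],\qquad l=m-\delta,\qquad \vartheta=3\kappa\theta,\qquad \Gamma^*=\frac{9\kappa^2}{pT}D''^\top D'' .
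$$
Then $\operatorname{tr}\Gamma^*\le\vartheta^2$ and $\|x\|_{\Gamma^*}=3\kappa|D''[x]|_2$.

For $G$ feasible in (2.2), let $e(G,\Gamma)$ be the vector with entries $\|G_i-z\|_\Gamma$. The spectral constraint gives
$$
|e(G,\Gamma)|_2\le\Lambda\sqrt{\operatorname{tr}\Gamma}. \tag{A.2}
$$
The matrix $G^*$ of Lemma A.2 is feasible, because $\mathbf 1\in\mathcal V$.

*Step 1: bounds on $f_i$.* Let $w\in\Delta_z$ and $y=L[w-z]$. Then $y\in\mathcal U$, so $\psi(y)\ge-\ddot y_i-\bar y=-y_i$. This says that
$$
\langle w,L_i\rangle+\psi(y)\ge m_i .
$$
Equality holds for $w=G_i^*$. Indeed, differences of rows of $L$ lie in $\mathcal V$, so $y$ is then constant.

The function $\psi$ is $3\kappa$-Lipschitz for $|\cdot|_1$, and $|w-z|_1\le3$. Hence
$$
|\psi(M[w-z])-\psi(y)|\le9\kappa\tau+\|w-z\|_{\Gamma^*}.
$$
Also $|\langle w,N_i\rangle|\le2\epsilon$, $\langle w,S_i\rangle\ge0$ and $\langle G_i^*,S_i\rangle=0$. Therefore
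$$
f_i(w)\ge l_i-\|w-z\|_{\Gamma^*},\qquad f_i(G_i^*)\le m_i+\delta+\|G_i^*-z\|_{\Gamma^*}. \tag{A.3}
$$

*Step 2: the first program.* We have $M[z]-m\in\mathcal E(\delta,\vartheta)$. By (A.2) and (A.3), the objective in (2.2) is at most $\vartheta+\Lambda\vartheta\le2\vartheta$ at $G^*$, and hence at $\hat G$. By the definition of $u$,
$$
u-l=(f(\hat G)-M[z]-2\delta)_++(M[z]-m-\delta).
$$
This gives the first bound below. The second follows from $u\ge f(\hat G)-4\delta$ and (A.3):
$$
|(u-l)_+|_2\le3\vartheta,\qquad u\wedge l\ge m-5\delta-e(\hat G,\Gamma^*). \tag{A.4}
$$

*Step 3: upper bound.* The function $h$ is nondecreasing in the semidefinite order. By (A.3), $h(\Gamma)\ge l$ whenever $\Gamma\succeq\Gamma^*$. Thus $\Phi(\hat\Gamma)\le\Phi(\Gamma^*)\le10\vartheta^2$, and $\operatorname{tr}\hat\Gamma\le10\vartheta^2/\Lambda$. Write $\hat h=h(\hat\Gamma)$. Using $w=G_i^*$ in the definition of $h_i$ gives
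$$
\hat m(z)\le\hat h\le m+\delta+e(G^*,\Gamma^*)+e(G^*,\hat\Gamma). \tag{A.5}
$$

*Step 4: lower bound.* We have $h(\hat\Gamma+\Gamma^*)\ge\hat h\vee l$. The inequality $\Phi(\hat\Gamma)\le\Phi(\hat\Gamma+\Gamma^*)$ therefore gives
$$
|(u-\hat h)_+|_2^2-|(u-(\hat h\vee l))_+|_2^2\le\Lambda\vartheta^2 .
$$
Entrywise,
$$
(u-\hat h)_+=(u-(\hat h\vee l))_++((u\wedge l)-\hat h)_+ .
$$
Both terms on the right are nonnegative, so the last has $|\cdot|_2$ at most $\sqrt\Lambda\,\vartheta$. Moreover,
$$
\hat m(z)\ge u\wedge l\wedge\hat h=(u\wedge l)-((u\wedge l)-\hat h)_+ . \tag{A.6}
$$

*Conclusion.* By (A.2) and (A.4)–(A.6), $|\hat m(z)-m|$ is at most $5\delta$ plus a nonnegative vector whose $|\cdot|_2$ is at most
$$
(2\Lambda+\sqrt{10\Lambda}+\sqrt\Lambda)\,\vartheta\le7\sqrt\Lambda\,\vartheta .
$$
So $\hat m(z)-m\in\mathcal E(45\kappa(\tau+\epsilon),84\kappa^2\sqrt\lambda\,\theta)$. The difference defining $\hat\ell(x)$ multiplies both levels by at most $\kappa^2$. Centering at most doubles the first level and does not increase the second. ∎

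**Lemma A.4.** *For a valid state $(M,\tau,\theta)$ and a pilot with $|Z-L|_1\le\rho$,*
$$
M^+-L\in\mathcal E\big(K(\rho+\tau+\epsilon+\sqrt\lambda\,\theta),\ K\sqrt\lambda\,\theta\big),\qquad K=336\kappa^6 .
$$

*Proof.* Let $D=\ddot Z-\ddot L$, $b_t=|D_{\cdot t}|_1$ and $\rho_0=|D|_1\le4\rho$. Every $x$ feasible in (2.4) has $|D[x]|_1\le\kappa\rho_0$.

Let $x_t^*$ be $T$ times the $t$-th column of the projector onto $\mathcal V\cap\mathbf 1^\perp$. It is feasible, and $\ddot L[x_t^*]=\ddot L_{\cdot t}$. Comparing $x_t$ with $x_t^*$ gives
$$
|\ddot L_{\cdot t}-\ddot L[x_t]|_1\le2(b_t+\kappa\rho_0).
$$
The vector on the left lies in $\mathcal U$, so its entries are at most $\kappa$ times this bound. By Lemma A.3, there is a matrix $B^{(1)}\in\mathcal E(\tau',\theta')$ with
$$
|Z^{(1)}_{it}-\ddot L_{it}|\le2\kappa(b_t+\kappa\rho_0)+|B^{(1)}_{it}| .
$$

Average over $t$, and put $a_i=|Z_i^{(1)}-\ddot L_i|_1$. Then
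$$
a\in\mathcal E(3\kappa^2\rho_0+\tau',\theta'),\qquad \bar a\le3\kappa^2\rho_0+\tau'+\theta' .
$$
The transposed argument gives $B^{(2)}\in\mathcal E(\tau',\theta')$ with
$$
|Z^{(2)}_{it}-\ddot L_{it}|\le2\kappa(a_i+\kappa\bar a)+|B^{(2)}_{it}| .
$$
By Lemma A.3, $\hat r-r$ and $\hat c-c$ also lie in $\mathcal E(\tau',\theta')$. Adding the three errors gives
$$
M^+-L\in\mathcal E\big(36\kappa^4\rho+4\kappa^2(\tau'+\theta'),\ 4\kappa\theta'\big),
$$
which implies the claim. ∎

**Lemma A.5.** *Let $\Omega$ be as in (Z1), let $W=\mathbf 1_\Omega/\pi$, and let $\mathcal U$ and $\mathcal V$ be nonrandom with dimensions at most $\kappa_0$.*

*(i) If $d\ge\log n$, then $\|W-J\|_{\rm op}\le C_0d^{-1/2}$ with probability at least $1-2/n$, where $C_0$ is an absolute constant.*

*(ii) Let $g$ be the mean or any quantile, and let $c,\varphi,\zeta\in(0,1)$. Suppose that every $v\in\mathcal U\cup\mathcal V$ with $|v|_\infty=1$ and $g(v)\ge-c$ has at least a fraction $\varphi$ of its entries at least $c$. Then, with probability at least*
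$$
1-2n(1+4/c)^{\kappa_0}\exp\{-(1-\zeta+\zeta\log\zeta)\varphi d\},
$$
*the inequalities in (IC2)(ii) hold for this $g$ and all $\kappa\ge4/(c\zeta\varphi)$.*

*Proof.* (i) We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $A$ be an $m\times m$ symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by one. If $\max_i\sum_j\mathbb EA_{ij}^2\le s^2$, then, for an absolute constant $C$,
$$
\mathbb P(\|A\|\ge5s+y)\le m\,e^{-y^2/C},\qquad y\ge0 .
$$
Apply this to the symmetric dilation of $\mathbf 1_\Omega-\pi J$, with $s^2=\pi n\ge\log n$ and $y=\sqrt{2C}\,s$. The claim follows because $s/(\pi\sqrt{pT})=d^{-1/2}$.

(ii) By homogeneity we may take $|v|_\infty=1$. If $g(v)<-c$, the left side of (IC2)(ii) is negative and there is nothing to prove.

The remaining $v\in\mathcal V$ contain a $c/2$-net, for $|\cdot|_\infty$, of at most $(1+4/c)^{\kappa_0}$ points. For a net point $v^0$, the set $\{t:v_t^0\ge c\}$ has at least $\varphi T$ elements. By Chernoff's bound, a given row of $\Omega$ contains fewer than $\zeta\varphi\pi T$ of them with probability at most
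$$
\exp\{-(1-\zeta+\zeta\log\zeta)\varphi\pi T\}.
$$
Outside these events, every remaining $v$ and every $i$ satisfy $\langle W_i,v_+\rangle\ge c\zeta\varphi/2$. Hence
$$
\kappa\langle W_i,v_+\rangle\ge2\ge g(v)+|v|_1/\kappa .
$$
The columns are treated in the same way. A union bound over the nets and the $p+T\le2n$ rows and columns completes the proof. ∎
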